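\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Real}{Re}

\begin{document}

\title{A Short Proof of Steady-State Optimality for Frequency Control After One Communication Link Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parandehgheibi, Turitsyn and Modiano introduced a frequency controller in which the flow on a power line stands in for a failed communication link between the same two nodes. Their main theorem says that, with a prescribed initialization, the equilibrium still has minimum cost. The model is a connected linear grid with quadratic costs and an initially connected communication network. We prove the theorem from one conserved quantity and one sum of squares.

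We also consider convergence. For two nodes, we prove their stability theorem under its original conditions, on each level set of the conserved quantity. The proof computes no determinant and avoids a gap in the original argument. For four nodes, we show that their multi-node stability conditions are insufficient. Hence the main theorem cannot be read as a general guarantee of convergence.
\end{abstract}

\section{Introduction}

A mismatch between generation and demand shifts the frequency of a power grid. Frequency control has three tasks: to contain the shift, to remove it, and to share the corrective effort at least cost. A distributed controller performs these tasks using local measurements and messages between neighbors, so it matters what happens when a communication link is lost.

In \cite{sdb} and \cite{adjs}, the authors combine integral control with averaging between neighbors. In \cite{dsb} and \cite{zmd}, the averaged quantity is the marginal cost, and the steady state is optimal when the communication network is connected.

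In \cite{ptm}, Parandehgheibi, Turitsyn and Modiano let the endpoints of a failed link use the flow on the power line between them. Their main result \cite[Theorem 3]{ptm} is that the equilibrium remains optimal. They first analyze two nodes: they show that two auxiliary variables stay opposite, deduce a differential relation, and integrate it to infinity. The network case then appeals to consensus among the other nodes and to a cited optimality condition. Stability is treated separately, by repeated Schur complements and the Routh--Hurwitz test.

In \cite{zm}, Zhang and Modiano use plain integral control at the endpoints of failed links, and aim at near-optimal cost. In \cite{sp}, Simpson-Porco characterizes the equilibria of averaging control on a directed graph through the null vectors of its Laplacian, and proves stability at low gain. These works concern other controllers, and we know of no later proof of the theorems in \cite{ptm}.

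In this paper, we prove the main theorem directly on the network. We use a linear function of the state that is constant along \emph{every} trajectory. It is a symmetrized form of the relation integrated in \cite{ptm}, and the symmetrization removes the need to track the auxiliary variables first. The standard sum-of-squares identity for a graph Laplacian then handles all nodes at once. No outside result is used.

The original optimality argument is already fairly short, and most of the computation in \cite{ptm} concerns stability. We reprove the two-node stability theorem by deforming the costs until they are equal. The ingredients are the usual energy function for averaging control (cf.\ \cite{zmd}), the classical boundary crossing principle (see \cite{lav}), and the idea from \cite{ptm} of testing the eigenvalue equation against its own solution. The main theorem does not depend on this part.

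Section \ref{sec:model} gives the model, and Section \ref{sec:control} gives the controller and its conserved quantity. Section \ref{sec:two} treats two nodes, Section \ref{sec:net} proves the main theorem, and Section \ref{sec:end} concludes. The appendices deal with stability. Our theorems carry the same numbers as their counterparts in \cite{ptm}.

\section{System Model}\label{sec:model}

The grid is a connected graph with node set $\mathcal N$ and line set $\mathcal E_P$. Node $k$ has inertia $M_k>0$, droop coefficient $D_k>0$ and cost coefficient $C_k>0$. Its frequency deviation is $\omega_k$ and its controlled injection is $u_k$. Its uncontrolled injection $p_k(t)$ tends to a limit $p_k^*$. Line $(k,l)$ has susceptance $B_{kl}>0$ and carries the flow $f_{kl}=-f_{lk}$. The dynamics are
\begin{subequations}\label{eq:grid}
\begin{align}
M_k\dot\omega_k&=-D_k\omega_k+p_k+u_k-\sum_{l:(k,l)\in\mathcal E_P}f_{kl},\label{eq:swing}\\
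\dot f_{kl}&=B_{kl}(\omega_k-\omega_l).\label{eq:flow}
\end{align}
\end{subequations}
The dispatch problem is
\begin{equation}\label{eq:opt}
\min_{u,f}\ \sum_k\tfrac12C_ku_k^2
\quad\text{s.t.}\quad p_k^*+u_k=\sum_l f_{kl}\ \ \forall k.
\end{equation}
Equilibria always refer to $p=p^*$. We call an equilibrium \emph{optimal} if $\omega=0$ and $(u,f)$ solves \eqref{eq:opt}.

Write $y_k=C_ku_k$ for the marginal cost. An equilibrium is optimal whenever
\begin{equation}\label{eq:crit}
\omega=0\quad\text{and all }y_k\text{ are equal}.
\end{equation}
Indeed, $(u,f)$ is then feasible by \eqref{eq:swing}. Any feasible $u'$ has the same sum as $u$, and therefore
\[
\sum_kC_k(u_k')^2-\sum_kC_ku_k^2=\sum_kC_k(u_k'-u_k)^2\ge0 .
\]
A feasible point with equal marginal costs exists. Choose their common value so that $\sum_k(p_k^*+u_k)=0$, and route the injections along a spanning tree.

\section{Distributed Control}\label{sec:control}

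Before the failure, the communication network is a connected undirected graph $(\mathcal N,\mathcal E_C)$. Put
\[
\Delta_k=\sum_{l:(k,l)\in\mathcal E_C}(y_k-y_l).
\]
Each node runs the averaging controller
\begin{equation}\label{eq:avg}
\dot y_k=-\omega_k-C_k\Delta_k .
\end{equation}

\subsection{Control after a Link Failure}

Suppose that link $(i,j)$ fails at time $t_0$ and that a power line joins $i$ and $j$. In the scheme of \cite{ptm}, all other nodes keep \eqref{eq:avg}, while $i$ and $j$ switch to
\begin{subequations}\label{eq:new}
\begin{align}
\dot y_i&=-\omega_i-q_i,&\dot q_i&=-(\omega_i-\omega_j)-2q_i,\\
\dot y_j&=-\omega_j-q_j,&\dot q_j&=-(\omega_j-\omega_i)-2q_j.
\end{align}
\end{subequations}
Both nodes can measure $\omega_i-\omega_j=\dot f_{ij}/B_{ij}$ locally. The auxiliary variables start from
\begin{equation}\label{eq:init}
q_i(t_0)=-q_j(t_0)=y_i(t_0)-y_j(t_0).
\end{equation}

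\subsection{A Conserved Quantity}

Subtracting the two rows of \eqref{eq:new} shows that $y_i-y_j$ and $\frac12(q_i-q_j)$ have the same derivative, namely $-(\omega_i-\omega_j)-(q_i-q_j)$. Hence
\begin{equation}\label{eq:h}
h=y_i-y_j-\tfrac12(q_i-q_j)\quad\text{is constant}.
\end{equation}
The initialization \eqref{eq:init} makes this constant zero. The equilibria available to the initialized system are thus those with $h=0$. At least one exists: take $\omega=0$, $q=0$ and a feasible point with equal marginal costs.

\section{Control for a Two-Node System}\label{sec:two}

Let the grid consist of nodes $i=1$ and $j=2$, joined by a line of susceptance $B$.

\subsection{Optimality}

\begin{theorem}\label{thm:two}
Every equilibrium of the two-node system \eqref{eq:grid}, \eqref{eq:new} with $h=0$ is optimal.
\end{theorem}

This is the two-node case of Theorem \ref{thm:main}, whose proof does not use it.

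\subsection{Stability}

Let $M,D,C$ be the diagonal matrices of node parameters, and let $\bar M=\max\{M_1,M_2\}$. Put $a=(1,-1)^T$, $L=aa^T$ and $\sym X=\frac12(X+X^T)$. Define
\[
S_1=\sym(LD)+BL+C^{-1},\qquad S_2=\sym(LM)+D,
\]
and let $\alpha_1,\alpha_2$ be their smallest eigenvalues. Since $M\succ0$, the conditions of \cite[Theorem 2]{ptm} read
\begin{equation}\label{eq:cond}
\alpha_1>0,\qquad\alpha_2>0,\qquad\alpha_1\alpha_2>4B\bar M .
\end{equation}

\begin{theorem}\label{thm:stab}
Consider the two-node system with constant $p$, and assume \eqref{eq:cond}. Each level set of $h$ contains exactly one equilibrium, which is globally exponentially stable within that level set. In particular, every trajectory satisfying \eqref{eq:init} converges to the optimal equilibrium.
\end{theorem}

\begin{IEEEproof}
The proof is given in Appendix \ref{app:two}.
\end{IEEEproof}

Because $h$ is conserved, no equilibrium can attract a trajectory from another level set. Global stability in \cite{ptm} must therefore be understood as above.

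The proof in \cite{ptm} applies the real Routh--Hurwitz test to a cubic whose coefficients contain $x^*LDx$ and $x^*LMx$, where $x$ comes from an eigenvector. For complex $x$, these numbers need not be real. For instance, $x=(1,\im)^T$ gives $x^*LDx$ the imaginary part $D_1-D_2$. Our proof keeps these terms and bounds them.

\section{Control under a Communication Link Failure}\label{sec:net}

We now return to a grid of arbitrary size.

\begin{theorem}\label{thm:main}
Let the grid and the original communication network be connected. Suppose that a link $(i,j)$ parallel to a power line fails, and that its endpoints switch to \eqref{eq:new} with initialization \eqref{eq:init}. Then $h=0$ for all $t\ge t_0$, an equilibrium with $h=0$ exists, and every such equilibrium is optimal. In particular, if the trajectory converges, its limit is optimal.
\end{theorem}

\begin{IEEEproof}
The first two claims were shown with \eqref{eq:h}. Consider an equilibrium with $h=0$. All frequencies agree, by \eqref{eq:flow} and the connectivity of the grid. So \eqref{eq:new} gives $q_i=q_j=0$, and then $\omega=0$. Now $h=0$ says that $y_i=y_j$, and \eqref{eq:avg} says that $\Delta_k=0$ for $k\ne i,j$. Every term on the right of the identity
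\begin{equation}\label{eq:sos}
\sum_{\{k,l\}\in\mathcal E_C}(y_k-y_l)^2=\sum_{k\in\mathcal N}(y_k-y_i)\Delta_k
\end{equation}
therefore vanishes. Since $(\mathcal N,\mathcal E_C)$ is connected, all $y_k$ are equal, and \eqref{eq:crit} holds. Finally, the limit of a convergent trajectory is an equilibrium with the same value of $h$.
\end{IEEEproof}

\begin{corollary}\label{cor:any}
Suppose that the communication network contains a spanning tree of the grid, and let any one link fail. If the link is parallel to a power line, apply Theorem \ref{thm:main}'s controller. Otherwise, keep \eqref{eq:avg} on the surviving links. Then every equilibrium (with $h=0$ in the first case) is optimal.
\end{corollary}

\begin{IEEEproof}
The first case is Theorem \ref{thm:main}. In the second, the spanning tree survives, so we may let $\mathcal E_C$ denote the surviving links. At an equilibrium, all frequencies agree. Dividing \eqref{eq:avg} by $C_k$ and summing over $k$ shows that their common value is zero. Thus every $\Delta_k$ vanishes, and \eqref{eq:sos} again gives \eqref{eq:crit}.
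\end{IEEEproof}

In \cite{ptm}, these two results are phrased as achieving the optimal solution, and what is proved is optimality of the equilibrium. Neither can be strengthened to convergence without further assumptions. Appendix \ref{app:unstable} gives an unstable two-node system that satisfies the hypotheses of both. It also gives an unstable four-node system that satisfies the hypotheses of Theorem \ref{thm:main} and the stability conditions of \cite[Appendix C]{ptm}.

\section{Conclusion}\label{sec:end}

The initialization in \cite{ptm} sets a conserved quantity to zero. At equilibrium, this forces the endpoints of the failed link to have the same marginal cost, and averaging passes that value to every other node. Convergence is a separate matter. The conditions proposed in \cite{ptm} ensure it for two nodes, but their multi-node version does not.

\appendices

\section{Stability of the Two-Node System}\label{app:two}

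\subsection{Reduction to the Imaginary Axis}

Put $f=f_{12}$ and $\sigma=\frac12(q_1+q_2)$. Then $\dot\sigma=-2\sigma$ and $q=Ly-ha+\sigma(1,1)^T$. Apart from the constant inputs $p,h$ and the exponentially decaying input $\sigma$, the system is
\begin{equation}\label{eq:red}
\begin{gathered}
M\dot\omega=-D\omega+C^{-1}y-af,\\
\dot f=Ba^T\omega,\qquad\dot y=-\omega-Ly .
\end{gathered}
\end{equation}
Theorem \ref{thm:stab} follows if every eigenvalue of \eqref{eq:red} has negative real part.

When $C_1=C_2$, the energy $V=\omega^TM\omega+f^2/B+|y|^2/C_1$ satisfies
\[
\dot V=-2\omega^TD\omega-2(y_1-y_2)^2/C_1\le0,
\]
so no eigenvalue has positive real part. In general, lower the larger cost continuously until the two costs agree. This can only increase $S_1$ and leaves $S_2$ unchanged, so \eqref{eq:cond} holds throughout. Eigenvalues move continuously. It therefore suffices to show that \eqref{eq:cond} excludes eigenvalues on the imaginary axis.

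\subsection{Excluding Imaginary Eigenvalues}

Zero is not an eigenvalue. Indeed, $a^T\omega=0$ and $\omega=-Ly$ give $\omega=0$ and $y_1=y_2$. Then $C^{-1}y=af$ gives $y=0$ and $f=0$.

For $\lambda\ne0$, eliminate $\omega=-(\lambda I+L)y$ and $f=-B(1+2/\lambda)a^Ty$. We find that $\lambda$ is an eigenvalue exactly when some $y\ne0$ satisfies
\begin{equation}\label{eq:eig}
(P_1+Z_1)y_1=Z_1y_2,\qquad(P_2+Z_2)y_2=Z_2y_1,
\end{equation}
where
\begin{align*}
P_k&=M_k\lambda^2+D_k\lambda+1/C_k,\\
Z_k&=M_k\lambda+D_k+B+2B/\lambda .
\end{align*}

Suppose that $\lambda=\im\nu$ is an eigenvalue, with $\nu>0$. Set $\rho=2B/\nu^2$ and
\[
e_k=1/C_k-M_k\nu^2,\quad d_k=D_k+B,\quad m_k=M_k-\rho .
\]
Then $P_k=e_k+\im\nu D_k$ and $Z_k=d_k+\im\nu m_k\ne0$, so neither $y_k$ vanishes. Write $y_2/y_1=r(c+\im s)$ with $r>0$ and $c^2+s^2=1$. After exchanging the nodes if necessary, $s\ge0$. Equation \eqref{eq:eig} becomes
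\begin{subequations}
\begin{align}
(P_1+Z_1)/r&=Z_1(c+\im s),\label{eq:n1}\\
r(P_2+Z_2)&=Z_2(c-\im s).\label{eq:n2}
\end{align}
\end{subequations}

Let $x=(r^{-1/2},r^{1/2})^T$, so that $|x|^2\ge2$, and let $d=d_1+d_2$. The sum of the two left sides is
\[
d+x^T(S_1-\nu^2M)x+\im\nu\bigl[M_1+M_2+x^T(S_2-\rho I)x\bigr].
\]
Comparing real and imaginary parts with the sum of the right sides gives
\begin{equation}\label{eq:re}
d+(\alpha_1-\bar M\nu^2)|x|^2\le dc+\nu(M_2-M_1)s
\end{equation}
and
\begin{multline}\label{eq:imag}
M_1+M_2+(\alpha_2-\rho)|x|^2\\
\le(m_1+m_2)c+(D_1-D_2)s/\nu .
\end{multline}
Testing $S_1,S_2$ on the coordinate vectors, and $S_2$ on $(1,1)^T$, also gives
\begin{equation}\label{eq:test}
\alpha_1\le\frac1{C_k}+d_k,\quad\alpha_2\le M_k+D_k,\quad2\alpha_2\le D_1+D_2 .
\end{equation}

\textbf{Step 1: $\rho<\alpha_2$.}
Otherwise \eqref{eq:cond} gives $\alpha_1>2\bar M\nu^2$. By \eqref{eq:re} and the Cauchy--Schwarz inequality,
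\[
(d+2\bar M\nu^2)^2\le d^2+\nu^2(M_1-M_2)^2,
\]
so $4\bar Md<(M_1-M_2)^2$. Let $v$ have the entry $(M_1+M_2)/(2\bar M)$ at the node of larger inertia and the entry $1$ at the other node. Then
\[
v^TS_2v\le D_1+D_2-\frac{(M_1-M_2)^2}{4\bar M}<0,
\]
contrary to $\alpha_2>0$.

\textbf{Step 2: $m_2>0$ and $r<c$.}
Step 1 and \eqref{eq:test} give $m_2+D_2>0$. The imaginary part of \eqref{eq:n2} then yields
\begin{equation}\label{eq:sign}
0<r(m_2+D_2)\le m_2c .
\end{equation}
If $m_2>0$, this gives $r<c$, as required.

Suppose instead that $m_2<0$. Then $c<0$, and the real part of \eqref{eq:n2} gives $r(e_2+d_2)\le d_2c<0$. Also $M_2\nu^2<2B<2d_2$, so $e_2+d_2>-d_2$. Hence $r>|c|$, and \eqref{eq:sign} gives $m_2+D_2<|m_2|<\rho$. By \eqref{eq:test}, the inequalities $e_2+d_2<0$ and $m_2+D_2<\rho$ imply
\[
\alpha_1<M_2\nu^2,\qquad\alpha_2<2\rho .
\]
Thus $\alpha_1\alpha_2<4BM_2$, contrary to \eqref{eq:cond}.

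\textbf{Step 3: the contradiction.}
By \eqref{eq:n1} and Step 2,
\[
\Real\bigl[(P_1+Z_1)\overline{P_1}\bigr]=|Z_1|^2r(r-c)<0 .
\]
Expanding the left side and using $e_1>-M_1\nu^2$, we obtain
\begin{align*}
0&>e_1^2+d_1e_1+\nu^2D_1(m_1+D_1)\\
&>\nu^2\bigl[D_1(D_1-\rho)-BM_1\bigr].
\end{align*}
Step 1 and \eqref{eq:test} give $D_1-D_2<2(D_1-\rho)$. So if $D_1>D_2$, then
\[
(D_1-D_2)^2<2D_1(D_1-\rho)<2BM_1=\nu^2\rho M_1 .
\]
In all cases, therefore, $(D_1-D_2)/\nu<\sqrt{\rho M_1}$. Since $s\ge0$, the right side of \eqref{eq:imag} is at most $\sqrt{(m_1+m_2)^2+\rho M_1}$. This is less than $M_1+M_2$, because
\[
(M_1+M_2)^2-(m_1+m_2)^2=4\rho(M_1+m_2)>\rho M_1 .
\]
But the left side of \eqref{eq:imag} exceeds $M_1+M_2$ by Step 1. This contradiction proves Theorem \ref{thm:stab}.

\section{Unstable Systems}\label{app:unstable}

In both examples, $p=0$. We use the consequence of Rouch\'e's theorem that an isolated zero of an analytic function persists under small, locally uniform analytic perturbations.

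\subsection{Two Nodes}

Take $M_1=8$, $D_1=2$, $C_1=1/3$ and $B=24$, and fix any $M_2,D_2>0$. As $C_2\to0$, the determinant of \eqref{eq:eig}, multiplied by $C_2\lambda$, converges locally uniformly on $\lambda\ne0$ to
\begin{align*}
\lambda(P_1+Z_1)&=8\lambda^3+10\lambda^2+29\lambda+48\\
&=(2\lambda+3)(4\lambda^2-\lambda+16).
\end{align*}
This polynomial has zeros with real part $1/8$. For small $C_2$, system \eqref{eq:red} therefore has an unbounded trajectory. With $q=Ly$, it solves \eqref{eq:grid} and \eqref{eq:new} and satisfies \eqref{eq:init}.

\subsection{Four Nodes}

Take power lines $(1,2),(1,4),(2,3)$, each of susceptance $1/100$, and let $L_B$ be their weighted Laplacian. Take communication links $(1,2),(1,3),(2,4)$, and let $(1,2)$ fail. Put
\[
C=\operatorname{diag}(100,100,10,10),\quad D=\varepsilon I,\quad M=\varepsilon^2I .
\]

The conditions in \cite[Appendix C]{ptm} involve a matrix $G$, written $L_c^*C$ there, that does not depend on $M$ or $D$. They require $M$, $\sym(GM)+D$ and $L_B+\sym(GD)+C^{-1}$ to be positive definite, and
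\begin{multline*}
\lambda_{\min}(L_B+GD+C^{-1})\,\lambda_{\min}(GM+D)\\
>\lambda_{\max}(GL_B)\,\lambda_{\max}(M).
\end{multline*}
The three matrices are positive definite for small $\varepsilon>0$. In the last inequality, the left side is $\varepsilon(\lambda_{\min}(L_B+C^{-1})+o(1))$ and the right side is $O(\varepsilon^2)$. This is so whether extreme eigenvalues of nonsymmetric matrices are read through real parts or through symmetric parts. All the conditions thus hold for small $\varepsilon$.

Now seek a solution proportional to $e^{\lambda t}$, $\lambda\ne0$, with
\[
y=e^{\lambda t}(v_1,-v_1,v_2,-v_2)^T,\qquad q_1=-q_2=y_1-y_2 .
\]
The equations for $\dot y$ determine $\omega$, the equations for $\dot q$ then hold automatically, and \eqref{eq:flow} determines $f$. With $g=\varepsilon\lambda+\varepsilon^2\lambda^2$, equation \eqref{eq:swing} reduces to
\[
\lambda v+
\begin{bmatrix}3+100g&1\\[2pt] \frac1{10}&\frac1{10}+10g\end{bmatrix}
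\begin{bmatrix}\lambda+2&0\\-10&\lambda+10\end{bmatrix}v=0 .
\]
At $\varepsilon=0$, the determinant of this system is $(43\lambda^2-6\lambda+40)/10$, whose zeros have real part $3/43$. A zero with positive real part persists for small $\varepsilon>0$. The real or imaginary part of the corresponding solution is an unbounded trajectory satisfying \eqref{eq:init}.

\end{document}
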